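# Kino-Log: Robustly Optimal Kinodynamic Planning for Lipschitz Systems in Logarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee stated for the massively parallel planner Kino-PAX⁺ is asymptotic, assumes Chow's condition, and loses a factor that depends on an unknown segmentation of the optimal trajectory. We prove finite, deterministic guarantees for bounded Lipschitz dynamics with $n$ states and $N$ controls and a Lipschitz running cost bounded away from zero. Given a fixed cost budget and bounds on the dynamics, our planners match the cost of every solution within the budget that has margin $\delta$ from the obstacles and inside the goal. The first, Kino-Log, takes $O(\log(1/\delta))$ parallel steps on polynomially many threads, using distance tests and one batch of $O(\delta^{-(n+N)})$ short propagations from lattice points. For $n\ge2$, this number of propagations is optimal, and the time is optimal up to a $\log\log(1/\delta)$ factor in the same deterministic model. The second, Kino-Lean, propagates only from states it has reached, and uses polynomial time and $O(\delta^{-n})$ memory. We also show that Kino-PAX⁺ with cells of diagonal $\delta$ can fail at clearance of order $\sqrt\delta$.

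## I. Introduction

Robots with nontrivial dynamics need trajectories that are cheap as well as feasible, and they need them quickly. GPU planners pursue this by running many forward simulations at once. This paper asks what such parallelism can provably achieve.

Perrault, Ho and Lahijanian [1] introduced Kino-PAX⁺, which divides the state space into cubes of diagonal $\delta$ and expands the cheapest node of each cube. Their main theorem assumes Chow's condition and an optimal trajectory of cost $c^*$ whose obstacle and dynamic clearances exceed $\delta$. It states that the best cost $Y_t$ after $t$ iterations almost surely satisfies

$$\limsup_{t\to\infty}Y_t\le c^*\left(1+\frac{K_c\,\delta}{C_\Delta}\right).\tag{1}$$

Here $K_c$ is a Lipschitz constant of the cost, and $C_\Delta$ is the cost of one segment of the optimal trajectory. The statement gives no running time, and it weakens when the control must switch often. Both difficulties are inherent in the method. A tree grows by one edge per iteration, and each pruning can displace a branch by a whole cell.

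In this paper we present two planners that avoid the accumulation of these displacements. Kino-Log joins stored motions in pairs, so their length doubles in each iteration. It compares two motions only if they have the same endpoints and nearly the same total rounding error. Kino-Lean grows a forward tree and prunes it so that errors add in squares.

For Lipschitz dynamics and running costs (Assumption 1) and a fixed cost budget, our contributions are as follows. Let $c^*_\delta$ be the optimal cost among solutions with margin $\delta$ from the obstacles and inside the goal.

1. With distance tests and propagation from arbitrary valid states, Kino-Log returns cost at most $c^*_\delta$ in $O(\log(1/\delta))$ parallel steps on polynomially many threads (Theorem 1). No controllability is assumed, and the competing controls need only be measurable.
2. With propagation from reached states only, Kino-Lean attains the same cost in polynomial time and $O(\delta^{-n})$ memory, the order of the region table of Kino-PAX⁺ (Theorem 2).
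3. For $n\ge2$, we prove four worst-case lower bounds.
   - Planners that lengthen a branch by one constant-control edge per iteration need $\Omega(1/\delta)$ iterations (Proposition 1).
   - Kino-PAX⁺ with uniform sampling can fail at clearance of order $\sqrt\delta$, so (1) does not hold in its stated generality (Theorem 3).
   - Kino-Log's number of propagations is optimal, even among randomized planners (Theorem 4).
   - Its time is optimal up to a $\log\log(1/\delta)$ factor among deterministic planners with short propagations and polynomially many threads (Theorem 5).

These results are theoretical. The constants grow exponentially with the budget, and Kino-Log's worst-case thread count far exceeds present hardware.

### A. Related Work

*Kinodynamic planning and optimality.* Donald et al. [2] gave polynomial approximation algorithms with safety margins for a point mass. For general dynamics, the argument behind (1) originates with SST [3]. AO-RRT [4] and the label correcting method of Paden and Frazzoli [5] converge to the optimum under Lipschitz assumptions. These three planners extend branches one constant control at a time. Moncton and Frew [6] observed that cheap nodes can crowd out the nodes that covering-ball proofs need, and argued that near-optimality survives. Theorem 3 shows that for Kino-PAX⁺ this effect can prevent any solution.

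*Parallel planning.* Gao, Lu and Kingston [7] give an asymptotically optimal GPU planner. The closest finite-sample result is due to Deshpande and How [8], who treat differentially flat systems and smooth competitors with spare control authority. Their tree size is polynomial in the horizon, whereas our constants are exponential in it. On the other hand, the bound for their general command sets is exponential in the inverse accuracy, and their search advances one layer at a time. Särkkä and García-Fernández [9] obtain logarithmic depth for dynamic programming, with finite-state and linear-quadratic problems as the tractable cases.

*Techniques.* Fixed-grid methods for Lipschitz systems use spacing $\delta^2$ to obtain error $\delta$ [10]. Plain repeated squaring on that grid would use order $\delta^{-6n}$ threads, while our doubling step uses about the square root of this. Rounding more coarsely at longer scales follows approximate shortest-path methods [11]. Lemma 2 is a first-order approximation result of the kind studied by Sandberg [12], and we derive it from [13]. Kino-Lean borrows unbiased rounding from Markov chain approximations [14], the guide point of Krasovskii and Subbotin [15], recursive space-time tiling [16], and path recovery by recomputation [17].

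## II. Problem Formulation

The robot obeys $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u$ in a compact set $U\subset\mathbb R^N$. Controls are measurable functions of time. We are given $x_{\rm init}$ and sets $X_{\rm goal}\subseteq X_{\rm valid}\subset\mathbb R^n$. A *solution* is a trajectory from $x_{\rm init}$ that stays in $X_{\rm valid}$ and ends in $X_{\rm goal}$.

**Assumption 1.** The cost of a trajectory is $\int g(x(t),u(t))\,dt$. The functions $f$ and $g$ are bounded and Lipschitz on $\mathbb R^n\times U$, and $g\ge g_{\min}>0$.

Lipschitz data on a compact state space extend to $\mathbb R^n$, so the global domain is no restriction. Running costs are the model of [4], [5], and $g\ge g_{\min}$ is the non-degeneracy condition of [1]. Unlike the cost axioms of [1], this model requires an integral form, and it does not require continuity in the uniform norm on trajectories.

Write $\mathbb B_r(x)$ for the closed Euclidean ball of radius $r$ about $x$.

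**Definition 1 (Robust solution).** A solution is *$\delta$-robust* if the $\delta$-ball about each of its states lies in $X_{\rm valid}$ and the $\delta$-ball about its last state lies in $X_{\rm goal}$. Let $c^*_\delta$ be the infimum of the costs of such solutions.

No dynamic clearance is required. The proof in [1] uses a goal margin tacitly, since it treats every node of the last region as a goal node.

**Problem 1 (Robustly optimal planning).** Given a budget $B$ and $0<\delta\le\min(1,B)$, return a solution or report failure. If $c^*_\delta<B$, a solution of cost at most $c^*_\delta$ must be returned.

We parametrize trajectories by accumulated cost $s$, so that $dx/ds=F(x,u)$ with $F=f/g$. The planner is given constants $V$ and $L$ such that

$$|F|\le V,\qquad |F(x,u)-F(x',u')|\le L\big(|x-x'|+|u-u'|\big).$$

A *propagation* simulates one constant control from one state and reports whether the segment is valid. A *distance test* decides whether a given ball lies in $X_{\rm valid}$, or in $X_{\rm goal}$.

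Threads run synchronously on shared memory. Each of the following counts as one step: an arithmetic or rounding operation, a propagation of cost at most $\delta$, a test, and an atomic minimum over simultaneous writes. Implicit constants depend on $n,N,U,L,V,B$, and $\tilde O$ also hides powers of $\log(1/\delta)$.

## III. The Kino-Log and Kino-Lean Algorithms

Place the origin at $x_{\rm init}$ and set

$$E=e^{LB},\qquad K_1=\big(4nV+LB(V+1)\big)E,\qquad R=4E^2+V,\qquad \varepsilon=\frac{\delta}{K_1+R+V+1}.$$

Let $J\ge0$ be the least integer with $B4^{-J}\le\varepsilon$. Put $M=4^J$ and $h=B/M$, so that $\varepsilon/4<h\le\varepsilon$. Let $\varphi(x,u)$ be the state reached from $x$ by holding $u$ until cost $h$ has accrued. Fix an $\varepsilon$-net $U_\varepsilon\subseteq U$ with $O(\varepsilon^{-N})$ points, which we regard as read-only input. All lattices in this section are cubic and contain the origin.

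### A. Core Algorithm: Kino-Log

*1) Initialization.* Let $\Lambda=\log_2M$ and $\sigma=\varepsilon/(\Lambda+1)$. The *fine* lattice has cell diagonal $\sigma$, and the *coarse* lattice has cell diagonal $\varepsilon$. Let $Z$ be the set of fine vertices $z$ with

$$|z|\le VB+\varepsilon\qquad\text{and}\qquad\mathbb B_{R\varepsilon}(z)\subseteq X_{\rm valid}.$$

Let $\hat z$ be a coarse vertex nearest to $z$. In one batch, propagate every $u\in U_\varepsilon$ from every coarse vertex that occurs as some $\hat z$. Put $D(z,u)=\varphi(\hat z,u)-\hat z$. The dynamics are never queried again.

An *edge* $(z,u,z')$, with $z,z'\in Z$ and $u\in U_\varepsilon$, has cost $h$ and *residual* $z+D(z,u)-z'$. Each $z\in Z$ also has an idle loop with cost and residual zero. The cost and residual of a walk are the sums over its edges.

*2) Walk extension.* For $\ell=0,\dots,\Lambda$, the algorithm builds a table $W_\ell$ of walks with $2^\ell$ edges. The candidates for $W_0$ are the edges and idle loops. The candidates for $W_\ell$ are the concatenations of two walks of $W_{\ell-1}$, the second starting where the first ends. A stored walk consists of its endpoints, cost, exact residual, and pointers to its halves.

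*3) Walk selection.* Put

$$\theta_\ell=\sigma+E\varepsilon\,\frac{2^\ell}M,\qquad q_\ell=\sigma\,\frac{2^\ell}M.$$

A candidate at level $\ell$ is discarded if its residual has norm greater than $\theta_\ell$. Otherwise its *key* consists of its first vertex, its last vertex, and the cell containing its residual in a lattice of diagonal $q_\ell$. Each key keeps one cheapest candidate, by an atomic minimum.

**Algorithm 1: Kino-Log**

1. Compute $Z$ and $D$.
2. For $\ell=0,\dots,\Lambda$, form all candidates in parallel and select $W_\ell$.
3. Take the cheapest walk in $W_\Lambda$ from $0$ to a vertex $z$ with $\mathbb B_{R\varepsilon}(z)\subseteq X_{\rm goal}$. If there is none, report failure.
4. Expand its pointers, delete its idle loops, and return its controls, each held for cost $h$.

### B. Forward Variant: Kino-Lean

Some simulators can be restarted only from states they have produced. Kino-Lean works under this restriction, and it needs only a membership test for the goal in place of distance tests.

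A *record* is a pair $(y,z)$. The *node* $y$ is the endpoint of a valid trajectory from the origin. The *marker* $z$ is an auxiliary point that determines which records compete with each other.

*1) Node extension.* For each $(y,z)\in S$ and each $u\in U_\varepsilon$ whose segment from $y$ is valid, the set $\mathrm{Extend}(S)$ contains the record $(y',\,z+y'-y)$, where $y'=\varphi(y,u)$. The new record also stores $u$ and its parent's marker.

*2) Node selection.* Let $G_j$ be the lattice with cell diagonal

$$\varepsilon_j=\frac{\varepsilon\,2^{-j}}{j+1}.$$

In $\mathrm{Snap}_j(S)$, each record $(y,w)$ offers its node to all $2^n$ corners of the cell of $G_j$ containing $w$. Each vertex $z$ that receives offers keeps the node $y$ *nearest to $z$* and forms the record $(y,z)$. Ties are broken lexicographically by the node and its stored parent data. Nodes themselves are never moved.

**Algorithm 2: Kino-Lean**

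1. If $0\in X_{\rm goal}$, return the empty trajectory.
2. Define $A_J=\mathrm{Snap}_J\circ\mathrm{Extend}$, and $A_j=\mathrm{Snap}_j\circ(A_{j+1})^4$ for $0\le j<J$.
3. Evaluate $A_0(\{(0,0)\})$ in the tiled order described in the Appendix.
4. Return the trajectory of a cheapest generated node in $X_{\rm goal}$, or report failure if there is none.

The operator $A_0$ contains $M$ applications of Extend and $4^j$ applications of $\mathrm{Snap}_j$.

## IV. Analysis

We first approximate an arbitrary trajectory by one with controls in $U_\varepsilon$. We then show that each planner retains a substitute for it. Put $\kappa=e^{Lh}-1$, so that $(1+\kappa)^M=E$ and $M\kappa\le E-1$.

**Lemma 1.** For all $x$, $y$ and $u$,

$$\big|(\varphi(y,u)-y)-(\varphi(x,u)-x)\big|\le\kappa|y-x|.$$

*Proof.* By Grönwall's inequality, the two trajectories are at most $e^{Ls}|y-x|$ apart at parameter $s$. Their displacements therefore differ by at most $\int_0^hLe^{Ls}|y-x|\,ds=\kappa|y-x|$. ∎

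**Lemma 2.** Let $x:[0,c]\to\mathbb R^n$ be a trajectory from $0$ with $c\le B$, and let $m=\lfloor c/h\rfloor$. There are $u_0,\dots,u_{m-1}\in U_\varepsilon$ such that the points $p_0=0$ and $p_{k+1}=\varphi(p_k,u_k)$ satisfy

$$|p_k-x(kh)|\le K_1\varepsilon\qquad(0\le k\le m).$$

*Proof.* We use the theorem of Bárány and Grinberg [13]. It states that if $C_0,C_1,\dots$ are subsets of the unit ball of $\mathbb R^n$ with $0\in\operatorname{conv}C_k$, then one can choose $c_k\in C_k$ so that every partial sum has norm at most $2n$.

Write $x_k=x(kh)$. Round the control of $x$ measurably to a control $\bar u$ with values in $U_\varepsilon$. Let $v_k$ be the average of $F(x_k,\bar u(s))$ over $[kh,(k+1)h]$. Then $v_k\in\operatorname{conv}F(x_k,U_\varepsilon)$ and

$$|x_{k+1}-x_k-hv_k|\le Lh(Vh/2+\varepsilon).$$

The sets $F(x_k,U_\varepsilon)-v_k$ lie in $\mathbb B_{2V}(0)$. The theorem therefore gives controls $u_k$ with

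$$\Big|\sum_{i<k}\big(F(x_i,u_i)-v_i\big)\Big|\le4nV\qquad\text{for all }k.$$

With $e_k=|p_k-x_k|$, we also have $|p_{k+1}-p_k-hF(x_k,u_k)|\le Lh(Vh/2+e_k)$. Summing these estimates gives

$$e_k\le\big(4nV+LB(V+1)\big)\varepsilon+Lh\sum_{i<k}e_i.$$

The discrete Grönwall inequality yields $e_k\le K_1\varepsilon$. ∎

Next we show that every walk kept by Kino-Log can be executed.

**Lemma 3.** The controls of any walk in $W_\Lambda$ starting at $0$ generate a valid trajectory. It has the same cost as the walk and ends within $R\varepsilon$ of the walk's last vertex.

*Proof.* Let $z_k$ be the vertices of the walk, and let $\rho_k$ be the residual of its first $k$ edges. By the binary expansion of $k$, this prefix is a concatenation of stored walks from distinct levels. Hence

$$|\rho_k|\le\sum_{\ell=0}^{\Lambda}\theta_\ell\le\varepsilon+2E\varepsilon\le3E\varepsilon.$$

Put $y_k=z_k+\rho_k$. Then $y_0=0$ and $|y_k-\hat z_k|\le4E\varepsilon$. Along an edge with control $u_k$ we have $y_{k+1}=y_k+D(z_k,u_k)$.

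Let $x_k$ be the true state after $k$ edges, and let $e_k=|x_k-y_k|$. Idle loops leave $e_k$ unchanged. For the other edges, Lemma 1 gives

$$e_{k+1}\le e_k+\kappa|x_k-\hat z_k|\le e_k+\kappa(e_k+4E\varepsilon).$$

It follows that $e_k+4E\varepsilon\le4E\varepsilon(1+\kappa)^k\le4E^2\varepsilon$, and so $|x_k-z_k|\le4E^2\varepsilon$ for all $k\le M$. The segment leaving $x_k$ has length at most $V\varepsilon$. It therefore lies in $\mathbb B_{R\varepsilon}(z_k)\subseteq X_{\rm valid}$. Each such segment costs exactly $h$. ∎

**Lemma 4.** Suppose there is a $\delta$-robust solution of cost $c\le B$. Then $W_\Lambda$ contains a walk of cost at most $c$ from $0$ to a vertex $z$ with $\mathbb B_{R\varepsilon}(z)\subseteq X_{\rm goal}$.

*Proof.* Apply Lemma 2 to the solution $x$, and let $z_k$ be a fine vertex nearest to $p_k$. Then $z_0=0$, $|z_k|\le VB+\varepsilon$, and

$$|z_k-x(kh)|\le(K_1+1)\varepsilon,\qquad|z_m-x(c)|\le(K_1+1+V)\varepsilon.$$

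By the choice of $\varepsilon$, every $z_k$ lies in $Z$, and $\mathbb B_{R\varepsilon}(z_m)\subseteq X_{\rm goal}$.

Form a reference walk from the edges $(z_k,u_k,z_{k+1})$, padded with idle loops to length $M$. Its cost is $mh\le c$. For $k<m$, the residual of edge $k$ equals

$$(z_k-p_k)-(z_{k+1}-p_{k+1})+\big[D(z_k,u_k)-(p_{k+1}-p_k)\big].$$

Since $|\hat z_k-p_k|\le\varepsilon$, Lemma 1 bounds the bracket by $\kappa\varepsilon$. The other terms telescope. Thus any $2^\ell$ consecutive edges have residual of norm at most

$$\sigma+2^\ell\kappa\varepsilon\le\theta_\ell-\varepsilon\,2^\ell/M.\tag{2}$$

Cut the reference walk into consecutive blocks of length $2^\ell$. We claim that each block has a *substitute* in $W_\ell$: a walk with the same endpoints, no greater cost, and a residual within $(\ell+1)q_\ell$ of the block's residual.

We argue by induction on $\ell$. For $\ell=0$, take the block itself as a candidate. For $\ell>0$, take the concatenation of the substitutes of its two halves. In either case the candidate has the correct endpoints and no greater cost. Because $2q_{\ell-1}=q_\ell$, its residual differs from that of the block by at most $\ell q_\ell\le\varepsilon2^\ell/M$. By (2), it is not discarded. The winner of its key has the same endpoints, no greater cost, and a residual within a further $q_\ell$. This proves the claim, and the case $\ell=\Lambda$ is the lemma. ∎

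We can now prove the main result.

**Theorem 1.** Under Assumption 1, given distance tests and propagation from arbitrary valid states, Kino-Log solves Problem 1 deterministically in $O(\log(1/\delta))$ parallel steps. It uses

- one batch of $O(\delta^{-(n+N)})$ propagations, each of cost at most $\delta$;
- $\tilde O(\delta^{-3n}+\delta^{-(n+N)})$ threads;
- $\tilde O(\delta^{-2n})$ stored walks.

*Proof.* By Lemma 3, anything returned is a solution. If $c^*_\delta<B$, Lemma 4 applies to robust solutions of cost arbitrarily close to $c^*_\delta$. The returned cost is therefore at most $c^*_\delta$.

We have $M=\Theta(1/\delta)$. There are $O(M^n)$ relevant coarse vertices and $O(M^N)$ controls, which gives the number of propagations. Also $|Z|=\tilde O(M^n)$. Since $\theta_0=O(\sigma)$, only $O(1)$ vertices $z'$ need to be tried for each pair $(z,u)$ at level $0$.

Fix the first vertex of a walk in $W_\ell$. Its last vertex is within $2^\ell Vh+\theta_\ell$ of it, which leaves $\tilde O(2^{\ell n})$ choices. Its residual cell has

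$$O\big((1+\theta_\ell/q_\ell)^n\big)=\tilde O\big((M/2^\ell)^n\big)$$

choices. So there are $\tilde O(M^n)$ keys for each first vertex, at every level. Each table is thus an array of size $\tilde O(M^{2n})$, and there are $\tilde O(M^{3n})$ concatenations to try.

With one thread per candidate, each level takes $O(1)$ steps. Expanding the pointers takes $O(\Lambda)$ steps, as does deleting the idle loops by a prefix sum. ∎

**Corollary 1 (Asymptotic optimality).** In the setting of Theorem 1, suppose $c^*_0:=\inf_{\delta>0}c^*_\delta<B$. Run Kino-Log repeatedly, halving $\delta$ each time and keeping the best solution. The limit of the best cost is at most $c^*_0$. For large $Q$, the runs that fit within $Q$ propagations yield cost at most $c^*_{\delta}$ for some $\delta=O(Q^{-1/(n+N)})$.

*Proof.* The value $c^*_\delta$ decreases to $c^*_0$ as $\delta\downarrow0$. The bounds on the numbers of propagations form a geometric series. ∎

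We now turn to the forward planner. For a record $(y,z)$ and a point $p$, define

$$\Phi_p(y,z)=|y-z|^2+|z-p|^2.$$

Note that $|y-p|^2\le2\Phi_p(y,z)$.

**Lemma 5.** Let $p\in\mathbb R^n$.

(a) If $(y,w)\in S$, then $\mathrm{Snap}_j(S)$ contains a record $(y',z)$ with $\Phi_p(y',z)\le\Phi_p(y,w)+\varepsilon_j^2/2$.

(b) If $(y',w)$ is the extension of $(y,z)$ by $u$, and $p'=\varphi(p,u)$, then $\Phi_{p'}(y',w)\le(1+\kappa)^3\,\Phi_p(y,z)$.

*Proof.* (a) Round each coordinate of $w$ up or down at random, obtaining a corner $\zeta$ of its cell with $\mathbb E\zeta=w$. Each coordinate has variance at most $\varepsilon_j^2/(4n)$. The cross terms vanish in expectation, so

$$\mathbb E\,\Phi_p(y,\zeta)=\Phi_p(y,w)+2\,\mathbb E|\zeta-w|^2\le\Phi_p(y,w)+\varepsilon_j^2/2.$$

Some corner $z$ satisfies this bound. The node $y'$ kept at $z$ has $|y'-z|\le|y-z|$, so $(y',z)$ satisfies it too.

(b) We have $y'-w=y-z$. By Lemma 1, $w-p'=z-p+\xi$ with $|\xi|\le\kappa|y-p|\le\kappa\sqrt{2\Phi_p(y,z)}$. By the triangle inequality in $\mathbb R^{2n}$, the potential grows by a factor of at most $(1+\sqrt2\kappa)^2\le(1+\kappa)^3$. ∎

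**Theorem 2.** Under Assumption 1, Kino-Lean solves Problem 1 deterministically, propagating only from valid states that it has reached. It uses $O(\delta^{-n})$ words of working memory. On $P\le\delta^{-n}$ threads it takes $\tilde O(\delta^{-(3n/2+N+1)}/P)$ steps.

*Proof.* Every node is the endpoint of a valid trajectory, so anything returned is a solution. Let $x$ be a $\delta$-robust solution of cost $c\le B$, and take $p_k$ and $u_k$ from Lemma 2.

We follow one record through the run, starting from $(0,0)$, and measure its potential against the current point $p_k$. At extension $k+1\le m$ we apply $u_k$. At each Snap we pass to the record given by Lemma 5(a). As long as the chosen segments are valid, Lemma 5 bounds the potential by

$$E^3\sum_{j=0}^J4^j\,\frac{\varepsilon_j^2}{2}=\frac{E^3\varepsilon^2}{2}\sum_{j=0}^J\frac1{(j+1)^2}\le E^3\varepsilon^2.$$

The followed node is then within $2E^2\varepsilon$ of $p_k$. Its next segment lies within $(2E^2+K_1+V)\varepsilon\le\delta$ of $x(kh)$, and so it is valid. By induction, all $m$ extensions succeed.

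The last node costs $mh\le c$ and lies within $(2E^2+K_1+V)\varepsilon\le\delta$ of $x(c)$. It is therefore in the goal. Letting $c$ approach $c^*_\delta$ proves the cost bound. The resource bounds are proved in the Appendix. ∎

## V. Worst-Case Evaluation

We compare the planners on explicit instances. Throughout this section $n\ge2$, $\delta$ is small, and cost is time. The constants $L$, $V$ and $B$ depend only on the dimensions.

### A. Tree Planners in a Corridor

For $a,w\in(0,1]$, take $U=[-1,1]^n$, start at the origin, and let

$$\dot x_1=u_1,\qquad\dot x_i=a\,u_1u_i\quad(2\le i\le n),$$

$$X_{\rm valid}=\{x\in[-2,2]^n:|x_1|<w\},\qquad X_{\rm goal}=\{x\in X_{\rm valid}:x_2\ge a/4\}.$$

A velocity $v$ is admissible exactly when $|v_1|\le1$ and $|v_i|\le a|v_1|$ for $i\ge2$. These velocities form a symmetric set that spans $\mathbb R^n$, so Chow's condition holds.

Consider the trajectory of duration $2$ in which $x_1$ oscillates in $[-w/2,w/2]$ at speed $1/2$, $\dot x_2=a/4$, and the other coordinates stay at zero. It is a $\gamma$-robust solution for $\gamma=\min(w/4,a/8)$.

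Its dynamic clearance in the sense of [1] is also at least $\gamma$. To see this, displace its two endpoints by at most $\gamma$ and interpolate the displacement linearly in time. The new curve stays within $\gamma$ of the old one, and its velocity changes by at most $a/8$. Then $3/8\le|v_1|\le5/8$ and $|v_i|\le3a/8$ for $i\ge2$, so the new curve is a trajectory.

On a valid constant-control edge,

$$|\Delta x_i|\le a|\Delta x_1|<2aw\qquad(i\ge2).\tag{3}$$

**Proposition 1.** There is an instance with $c^*_\delta\le2$ in which every piecewise-constant solution has at least $1/(32\delta)$ pieces. A planner that lengthens each branch of its tree by at most one constant-control edge per iteration needs at least that many iterations.

*Proof.* Take $a=1$ and $w=4\delta$. The coordinate $x_2$ must increase by $1/4$, and by (3) each piece contributes less than $8\delta$. ∎

**Theorem 3.** Let Kino-PAX⁺ use cubes of diagonal $\delta$. Suppose it samples controls uniformly from $U$ and durations uniformly from $(0,T_{\rm prop}]$, independently, with $T_{\rm prop}$ fixed. Let $\lambda$ be its branching factor in the first iteration. There is an instance satisfying Chow's condition, with a solution whose obstacle, goal and dynamic clearances are at least $c_n\sqrt\delta$, on which

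$$\mathbb P(\text{no solution is ever found})\ge1-C_n\,\delta^{-1/2}\exp(-c_n\lambda\delta/T_{\rm prop}).$$

The positive constants $c_n$ and $C_n$ depend only on $n$.

*Proof.* Let $d=\delta/\sqrt n$ be the side of a cube, and put the origin at the center of a cube. Choose

$$k=\lceil d^{-1/2}\rceil,\qquad w=(k+\tfrac12)d,\qquad a=\frac d{8w}.$$

For small $\delta$ we have $\sqrt d\le w\le2\sqrt d$, $\gamma\ge\sqrt d/128$, $2w\le T_{\rm prop}$ and $a/4>d/2$. The *central row* is the set where $|x_1|<w$ and $|x_i|<d/2$ for all $i\ge2$. It meets exactly $2k+1$ cubes and misses the goal.

Fix one of these cubes. A sample from the root has duration in $[w,2w]$ with probability $w/T_{\rm prop}$. Given such a duration, its first coordinate ends in the range of the cube with probability at least $d/(4w)$. The segment is then valid. It ends inside the cube, because its other coordinates are at most $aw=d/8$ in absolute value.

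Hence, except with probability at most $(2k+1)\exp(-\lambda d/(4T_{\rm prop}))$, the first batch gives every cube of the row a recorded cost of at most $2w$. Assume that this happens.

Recorded costs never increase. Kino-PAX⁺ inserts a node only after the batch is complete, and only if its cost equals the recorded cost of its cube. Every tree node in the row therefore has cost at most $2w$, and so it has $|x_i|\le2aw$ for $i\ge2$. By (3), its valid children have $|x_i|<4aw=d/2$, so they also lie in the row. By induction, the tree never leaves the row. ∎

**Remark 1.** In [1], the first branching factor equals the allocated tree size, which exceeds the number of regions in the configurations listed there. For $\lambda$ of order $\delta^{-n}$, the failure probability in Theorem 3 tends to one, although the clearances far exceed $\delta$. To handle all instances of clearance $\delta$, Kino-PAX⁺ thus needs cubes of diagonal $O(\delta^2)$, and hence $\Omega(\delta^{-2n})$ regions. Kino-Lean needs $O(\delta^{-n})$ words.

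### B. Number of Propagations

**Theorem 4.** Let $n\ge2$ and $N\ge1$. Suppose a randomized planner learns the dynamics only through propagations, and solves Problem 1 with probability at least $1/2$ on every instance. Then it needs $\Omega(\delta^{-(n+N)})$ propagations in the worst case. This holds even if it knows $X_{\rm valid}$ and $X_{\rm goal}$, may propagate from any state for any duration, and sees each resulting segment in full.

*Proof.* Let $U=[-1,1]^N$, $x_{\rm init}=-e_1$ and $B=n+2$. Fix a Lipschitz curve $\beta:[-1,1]\to\mathbb R^n$ that vanishes on $[0,1]$ and passes through all the vectors $\pm e_i$. With $\chi(t)=\min(1,\max(0,-t))$, put

$$f_0(x,u)=\big(\beta_1(u_1),\dots,\beta_{n-1}(u_1),\ \chi(x_1)\beta_n(u_1)\big).$$

Let $H(x)=\operatorname{dist}(x_n,16\delta\mathbb Z)$. The valid set is $[-2,2]^n$ minus the slotted wall $\{0\le x_1\le1/8,\ H>2\delta\}$. The goal is the part of the valid set where $x_1>1/8$ and $H\ge3\delta$.

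Let $\mathcal I=(16\delta\mathbb Z\cap[1/4,3/4])^{n+N}$. For $\omega=(\xi,v)\in\mathcal I$, define

$$f_\omega(x,u)=f_0(x,u)+e_n\max\big(0,\ 8\delta-\|(x,u)-\omega\|_\infty\big).$$

These perturbations are nonzero on disjoint open cubes.

*Each instance has $c^*_\delta<B$.* Rise to height $\xi_n$, pass through the middle of the slot at that height, and move to $\xi$ along the remaining axes. Then hold the control $v$ for time $\ln2$. The gain in height $\eta$ obeys $\dot\eta=8\delta-\eta$, so it reaches $4\delta$. This solution is $\delta$-robust and takes time at most $1+3n/4+\ln2<B$.

*A propagation distinguishes at most one $f_\omega$ from $f_0$.* If $u_1<0$, no perturbation acts. If $u_1\ge0$, the state is stationary under $f_0$. It is also stationary under $f_\omega$, unless $(x,u)$ lies in the cube of $\omega$.

*A fixed control of duration at most $B$ solves at most $8B(B+2)$ instances.* After a solution last leaves the slab containing the wall, its height must change by at least $\delta$. Only the perturbation can cause this, at speed at most $8\delta$. So the state-control pair spends time at least $1/8$ in the cube of $\omega$.

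Under the same control, the trajectory of $f_0$ differs only in $x_n$, and by at most $8\delta B$. Its state-control pair therefore spends time at least $1/8$ in that cube, stretched to half-length $8\delta(B+1)$ in the direction $x_n$. Any point lies in at most $B+2$ stretched cubes. Integrating over time gives the claim.

Now fix the random choices of a planner that makes at most $Q$ propagations, and run it on $f_0$. For all but $Q$ values of $\omega$, the run on $f_\omega$ is identical and has the same output. Averaging over $\omega$ and the random choices gives

$$\frac12\le\frac{Q+8B(B+2)}{|\mathcal I|}.$$

Since $|\mathcal I|=\Theta(\delta^{-(n+N)})$, the theorem follows. ∎

### C. Parallel Time

**Theorem 5.** Let $n\ge2$. In the model of Section II, with propagations of cost at most $\delta$, a deterministic planner that solves Problem 1 on $\delta^{-O(1)}$ threads needs

$$\Omega\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)$$

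steps in the worst case.

*Proof.* Beame and Håstad [18] proved that a concurrent-read, concurrent-write machine with $k^{O(1)}$ processors needs $\Omega(\log k/\log\log k)$ steps to compute the parity of $k$ bits. Their bound allows arbitrary local computation. It also covers atomic minima, which can be simulated in $O(1)$ steps by comparing all pairs of writers.

Let $k=\lfloor(8\delta)^{-1/2}\rfloor$. Let $\tau_i$ be the tent function with slopes $\pm1$ supported on $[(i-1)/k,\,i/k]$. Its integral is $\alpha=1/(4k^2)\ge2\delta$. Given bits $b_1,\dots,b_k$, set

$$\dot x_1=1,\qquad\dot x_2=\sum_ib_i\tau_i(x_1),$$

and keep the other coordinates constant. Start at $0$, with $B=3$ and $X_{\rm valid}=[-3,3]^n$. The goal consists of the valid states with $x_1\ge1$ and $\operatorname{dist}(x_2,2\alpha\mathbb Z)\le\alpha/2$.

Once $x_1\ge1$, we have $x_2=\alpha\sum_ib_i$. If the sum is even, stopping at time $2$ gives a $\delta$-robust solution. If it is odd, there is no solution. So the planner succeeds exactly when the parity is even. Each propagation depends on at most two of the bits, and the tests depend on none. The planner can therefore be simulated with constant slowdown, and the lower bound applies. ∎

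## VI. Conclusion

For Lipschitz systems with non-degenerate running costs and a fixed budget, the best $\delta$-robust cost can be matched deterministically, without controllability. With distance tests and propagation from lattice points, this takes logarithmic parallel time and, for $n\ge2$, an optimal number of propagations. With forward propagation alone, it takes polynomial time and $O(\delta^{-n})$ memory. The two bounds belong to different planners, and we do not claim that the total work of either is optimal. Reducing the thread count of Kino-Log and testing both selection rules on hardware remain open.

## Appendix: Implementation of Kino-Lean

This appendix completes the proof of Theorem 2. The fine lattices are too large to store, so we evaluate $A_0$ one tile at a time. Let $T_k$ denote the input to extension $k+1$ in the untiled run.

### A. Tiling

For a cube $\Gamma$, let $\Gamma^{+r}$ be the cube enlarged by $r$ on every side. Let $S|\Gamma$ be the set of records of $S$ whose markers lie in $\Gamma$. Define

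$$r_J=\varepsilon_J+Vh,\qquad r_j=\varepsilon_j+4r_{j+1}.$$

Then $r_j\le4^{-j}r_0$, and $r_0\le VB+2^{J+1}\varepsilon\le(V+4)B$.

Extend moves a marker by at most $Vh$, and $\mathrm{Snap}_j$ moves it by at most $\varepsilon_j$. The winner at a vertex depends only on the offers it receives. Hence $A_j(S)|\Gamma$ is determined by $S|\Gamma^{+r_j}$. The procedure $\mathrm{Tile}(j,\Gamma)$ computes it as follows.

Let $a_j$ be the least power of two that is at least $2^j(j+1)^3$, and let $b_j=a_{j+1}/a_j$.

- If $j=J$, extend all input records in parallel. Offer each result immediately to its corners in $\Gamma$, using atomic minima.
- If $j<J$, then for $i=1,\dots,4$ compute $(A_{j+1})^i(S)$ on the cube $\Gamma_i=\Gamma^{+(\varepsilon_j+(4-i)r_{j+1})}$. To do so, cut $\Gamma_i$ into $b_j^n$ equal cubes and call $\mathrm{Tile}(j+1,\cdot)$ on each in turn. Finally apply $\mathrm{Snap}_j$ and restrict to $\Gamma$.

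The input of each subcall is available, because $\Gamma_i^{+r_{j+1}}=\Gamma_{i-1}$ and $\Gamma_0=\Gamma^{+r_j}$. By induction, every stored table is a restriction of a table of the untiled run.

The root call uses the cube $[-r_0,r_0]^n$, which contains every marker of the run. For each extension, the cubes at depth $J$ cover the root cube. Thus the tiled and untiled runs generate exactly the same nodes.

### B. Memory and Time

Let $d_j$ be the largest side of a cube at depth $j$. Then $d_{j+1}\le(d_j+2r_j)/b_j$, so

$$a_jd_j\le2r_0+2r_0\sum_{i\ge0}a_i4^{-i}=O(1).$$

Also $a_jr_j=O(1)$. A call at depth $j$ therefore holds $O(1)$ tables, each on a cube of side $O(1/a_j)$ in a lattice no finer than $G_{j+1}$. Since $(J+1)^2=O(1/\varepsilon)$, each table has

$$O\Big(\big(1+(a_j\varepsilon_{j+1})^{-1}\big)^n\Big)=O\big(\varepsilon^{-n}(j+1)^{-2n}\big)$$

entries. Only one call per depth is active at a time. Summing over $j$ gives $O(\varepsilon^{-n})$ words.

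There are $4^ja_j^n$ calls at depth $j$, and hence $\tilde O(\varepsilon^{-n/2-1})$ calls in all. Apart from its subcalls, each call consists of $O(1)$ batches of $O(\varepsilon^{-n-N})$ independent constant-time tasks. This gives the stated time on $P$ threads.

### C. Recovering the Controls

The first run records a cheapest goal node, its last control, and its parent record in some $T_k$ with $k<M$. We recover the ancestors of that record by $J$ further identical runs.

Before run $j$, the ancestors in $T_i$ are known for $i=k$ and for all $i\le k$ divisible by $4^{J-j+1}$. This holds for $j=1$, since the only such multiple is $0$.

During run $j$, each record carries copies of its ancestors, itself included, at the four most recent indices divisible by $4^{J-j}$. These copies take $O(1)$ words and play no part in selection. Whenever a known ancestor is extended, we read its copies. Every index $i\le k$ divisible by $4^{J-j}$ is among the four carried by the first known ancestor at or after $i$. So the invariant holds for $j+1$.

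After run $J$, all ancestors and their controls are known. They occupy $O(M)=O(1/\varepsilon)$ words, and the extra runs multiply the time by $O(\log(1/\varepsilon))$. ∎

## References

[1] N. Perrault, Q. H. Ho, and M. Lahijanian, "Kino-PAX⁺: Near-optimal massively parallel kinodynamic sampling-based motion planner," arXiv:2602.02846, 2026.

[2] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, 1993.

[3] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robotics Research*, vol. 35, 2016.

[4] M. Kleinbort, E. Granados, K. Solovey, R. Bonalli, K. E. Bekris, and D. Halperin, "Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space," arXiv:1909.05569, 2019.

[5] B. Paden and E. Frazzoli, "A generalized label correcting method for optimal kinodynamic motion planning," arXiv:1607.06966, 2016.

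[6] M. Moncton and E. Frew, "Achieving asymptotic near-optimality without δ-similarity," arXiv:2609.04464, 2026.

[7] Y. Gao, A. Lu, and Z. Kingston, "Fast asymptotically optimal kinodynamic planning via vectorization," arXiv:2607.03987, 2026.

[8] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: Coverage, complexity, and computation," arXiv:2608.26314, 2026.

[9] S. Särkkä and Á. F. García-Fernández, "Temporal parallelization of dynamic programming and linear quadratic control," *IEEE Trans. Automatic Control*, vol. 68, 2023.

[10] W.-J. Beyn and J. Rieger, "Numerical fixed grid methods for differential inclusions," *Computing*, vol. 81, 2007.

[11] U. Zwick, "All pairs shortest paths using bridging sets and rectangular matrix multiplication," *J. ACM*, vol. 49, 2002.

[12] M. Sandberg, "The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one," arXiv:0901.4811, 2009.

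[13] I. Bárány and V. S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," *Linear Algebra Appl.*, vol. 41, 1981.

[14] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001.

[15] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[16] M. Frigo and V. Strumpen, "Cache oblivious stencil computations," in *Proc. Int. Conf. Supercomputing*, 2005.

[17] D. S. Hirschberg, "A linear space algorithm for computing maximal common subsequences," *Commun. ACM*, vol. 18, 1975.

[18] P. Beame and J. Håstad, "Optimal bounds for decision problems on the CRCW PRAM," *J. ACM*, vol. 36, 1989.
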